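# A Short Proof of the Oracle Inequality for Principal Component Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the oracle inequality of Brownlees, Guðmundsson and Wang for principal component regression with dependent data. A deterministic lemma bounds the excess risk by four ordinary sample moments. One scalar tail inequality, which we also prove, controls all four. The argument needs no small-ball or density condition and gives a slightly smaller bound. A brief addition recovers the July 2026 revision of the theorem.

**Keywords:** principal component regression, oracle inequality, strong mixing

**JEL:** C13, C14, C22, C55

## 1 Introduction

Principal component regression (PCR) forecasts a target from the first $K$ sample principal components of $p$ predictors. In their presentation *Performance of Empirical Risk Minimization for Principal Component Regression*, Brownlees, Guðmundsson and Wang (henceforth BGW) compare its risk with that of the best linear predictor $\theta^*$. The data are sub-Gaussian and strongly mixing, the leading eigenvalues grow like $p^\alpha$ with $\alpha\in(1/2,1]$, and no model links the target to the predictors. In the notation of Section 2, their Theorem 1 states that

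$$
R(\hat\theta_{PCR})\le R(\theta^*)+2(\theta^*)'V_R\Lambda_RV_R'\theta^*
+C\left[\frac1{p^{2\alpha-1}}+\Big(\frac{p}{Tp^\alpha}\Big)^2p^{2/r_\alpha}+\frac KT\right]\log T \tag{1}
$$

with probability at least $1-T^{-\eta}$.

BGW introduce a random rotation matrix and an infeasible least squares estimator. They control the error in the rotated components, and the error in the rotated coefficients, with factor model arguments in the manner of Fan, Liao and Mincheva (2013). The infeasible estimator is handled by the small-ball method of Lecué and Mendelson (2016). The revised manuscript, BGW (2026), drops the small-ball assumption and changes the rate, but keeps the decomposition and its three separate estimates.

Our proof replaces these estimates with one observation. Let $L$ be the matrix of weights that the sample components place on the $p-K$ idiosyncratic directions. The whole cost of estimating the components is controlled by $\|L\|$, and the eigenvector equation bounds $\|L\|$ in one line. The sample eigenvectors are thus removed by linear algebra before any probability is used. Beyond elementary facts, we quote only Davydov's covariance inequality and the standard net of the unit sphere.

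This note draws on three strands of the literature. The first is factor analysis. Starting from the eigenvector equation is the method of Bai and Ng (2002) and Bai (2003), and Bai and Ng (2020, 2023) shorten such proofs by using the spectral norm of the idiosyncratic matrix. The facts about subspaces in (7) and (11) are elementary cases of the perturbation theory of Davis and Kahan (1970) and Wedin (1972).

The second is the nonasymptotic analysis of PCR. Hucker and Wahl (2023), whose bounds are sharpened by Kim et al. (2026), treat independent data from a correctly specified linear model. Bing et al. (2021) treat a factor regression model. Neither model is assumed in (1).

The third is concentration under mixing. Our Lemma 2 is not new, as it follows from Merlevède, Peligrad and Rio (2011). We include a direct proof so that no work is left to that reference. It combines classical blocking, a comparison with independent copies in the spirit of Shao (2000), and the bound on covariances of indicators used by Rio (1993).

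Section 2 sets up the problem, Section 3 states the theorem and Section 4 proves it. Section 5 derives the 2026 bound and Section 6 concludes. The concentration estimates are proved in the appendix.

## 2 Basic Framework and Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms. Let $\{(Y_t,X_t')'\}$ be a stationary zero-mean sequence in $\mathbb R\times\mathbb R^p$, observed for $t=1,\dots,T$. Its law, $p$ and $K$ may depend on $T$. Write

$$\Sigma=\mathbb E(X_tX_t')=V_K\Lambda_KV_K'+V_R\Lambda_RV_R'$$

for the spectral decomposition, split after the first $K$ of the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. If $K=p$, the second block is empty and $\lambda_{K+1}=0$.

Let $\theta^*$ minimize $R(\theta)=\mathbb E(Y_t-X_t'\theta)^2$. Assuming $\lambda_K>0$, define

$$
P_t=\Lambda_K^{-1/2}V_K'X_t,\qquad U_t=V_R'X_t,\qquad
\vartheta^*=\Lambda_K^{1/2}V_K'\theta^*,\qquad e_t=Y_t-P_t'\vartheta^*.
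$$

The approximation error is $\mathcal A=(\theta^*)'V_R\Lambda_RV_R'\theta^*$. We have $\mathbb E(P_tP_t')=I$. The normal equations $\Sigma\theta^*=\mathbb E(X_tY_t)$ give $\mathbb E(P_te_t)=0$, $\|\vartheta^*\|^2\le\mathbb EY_t^2$ and, for every $\theta$,

$$
R(\theta)-R(\theta^*)=\|\Lambda_K^{1/2}V_K'\theta-\vartheta^*\|^2+\|\Lambda_R^{1/2}V_R'(\theta-\theta^*)\|^2. \tag{2}
$$

The bold letters $\mathbf X,\mathbf Y,\mathbf P,\mathbf U,\mathbf e$ denote the corresponding $T$-row data matrices **divided by $\sqrt T$**. Thus

$$\mathbf X=\mathbf P\Lambda_K^{1/2}V_K'+\mathbf UV_R'. \tag{3}$$

Let $\hat\Lambda_K=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_K)$ and $\hat V_K$ hold the top $K$ eigenvalues and orthonormal eigenvectors of $\mathbf X'\mathbf X$, with ties broken arbitrarily. The component weights, the sample components and the PCR estimator are

$$
M=\hat V_K\hat\Lambda_K^{-1/2},\qquad \hat{\mathbf P}=\mathbf XM,\qquad \hat\theta_{PCR}=M\hat{\mathbf P}'\mathbf Y .
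$$

These require $\hat\lambda_K>0$, which will hold on the event we construct. Note that $\hat{\mathbf P}'\hat{\mathbf P}=I$. The value $R(\hat\theta_{PCR})$ is the risk on an independent observation, given the sample.

The constants $C_0,C_Z,C_\alpha,r_\alpha,\alpha$ below do not depend on $T$.

**A.1 (Distribution).** *Let $Z_t=\Sigma^{-1/2}X_t$, using the Moore–Penrose inverse if $\Sigma$ is singular. For some $C_0,C_Z>0$, all $x>0$ and all unit vectors $v$, both $\mathbb P(|Y_t|>x)$ and $\mathbb P(|v'Z_t|>x)$ are at most $C_0e^{-C_Zx^2}$.*

Let $\mathsf a(l)$ be the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over events $E$ determined by the process up to time $t$ and $F$ determined by it from time $t+l$ on.

**A.2 (Dependence).** *For some $C_\alpha,r_\alpha>0$ and all $l\ge1$, $\mathsf a(l)\le\exp(-C_\alpha l^{r_\alpha})$.*

We put $\kappa=1+1/r_\alpha$. Independent data are included as the case $r_\alpha=\infty$, $\kappa=1$.

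**A.3 (Eigenvalues).** *For some $\alpha\in(0,1]$ and $c_1\ge\dots\ge c_p\ge0$ with $c_K>0$, we have $\lambda_i=c_ip^\alpha$ if $i\le K$ and $\lambda_i=c_i$ if $i>K$.*

We use only the consequences $\lambda_K>0$ and $\lambda_{K+1}/\lambda_K\le p^{-\alpha}$.

**A.4 (Number of components).** *$K^\kappa/T\to0$.*

The presentation describes A.1, A.2 and A.4 in words, so we take their quantitative form from BGW (2026), with strong mixing as in the presentation. The dimension assumption there includes $K=\lfloor C_KT^{r_K}\rfloor$ with $r_K<1/\kappa$, which implies A.4. Theorem 1 does not need its other parts.

Throughout, $C$ denotes a constant that may change from line to line and depends only on $\eta,C_0,C_Z,C_\alpha,r_\alpha,\alpha$.

## 3 Performance of Empirical Risk Minimization for PCR

**Theorem 1.** *Under A.1–A.4, for each $\eta>0$ there is a constant $C$ such that, for all large $T$, with probability at least $1-T^{-\eta}$,*

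$$
R(\hat\theta_{PCR})\le R(\theta^*)+2\mathcal A
+C\left[\frac1{p^{2\alpha}}+\Big(\frac{p}{Tp^\alpha}\Big)^2p^{2/r_\alpha}+\frac{K\log T}{T}\right].
$$

Theorem 1 implies (1) term by term. The approximation error has the same coefficient, the first term in brackets is smaller by a factor $p$, and only the last term carries a logarithm. The small-ball condition A.5 of BGW and their regularity condition on the distribution of the predictors are not required.

## 4 Proof of Theorem 1

The first step holds for every realization of the data.

**Lemma 1 (Basic decomposition).** *Suppose $s=\min_{\|v\|=1}\|\mathbf Pv\|>0$. Then $\hat\lambda_K\ge s^2\lambda_K$, the matrix $L=V_R'M$ satisfies $\|L\|\le\|\mathbf U\|/(s^2\lambda_K)$, and*

$$
R(\hat\theta_{PCR})-R(\theta^*)\le2\mathcal A+\frac{2\|\mathbf P'\mathbf e\|^2}{s^4}
+\Big(2\lambda_{K+1}+\frac{8\|\mathbf U\|^2}{s^2}\Big)\|L\|^2\|\mathbf Y\|^2. \tag{4}
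$$

*Proof.* *The weights.* For all $v\in\mathbb R^K$, $\|\mathbf XV_Kv\|^2=\|\mathbf P\Lambda_K^{1/2}v\|^2\ge s^2\lambda_K\|v\|^2$. The min-max principle gives $\hat\lambda_K\ge s^2\lambda_K$. Multiplying the eigenvector equation $M\hat\Lambda_K=\mathbf X'\hat{\mathbf P}$ by $V_R'$ gives

$$L\hat\Lambda_K=\mathbf U'\hat{\mathbf P}, \tag{5}$$

and the bound on $\|L\|$ follows.

*The subspaces.* Let the columns of $Q$ be an orthonormal basis of the column space of $\mathbf P$. Put $\Pi=QQ'$ and $\hat\Pi=\hat{\mathbf P}\hat{\mathbf P}'$. By (3),

$$(I-\Pi)\hat{\mathbf P}=(I-\Pi)\mathbf XM=(I-\Pi)\mathbf UL. \tag{6}$$

The matrix $G=Q'\hat{\mathbf P}$ is square, so $GG'$ and $G'G$ have the same eigenvalues. Hence

$$
\|\Pi(I-\hat\Pi)\|^2=\|I-GG'\|=\|I-G'G\|=\|(I-\Pi)\hat{\mathbf P}\|^2\le\|\mathbf U\|^2\|L\|^2. \tag{7}
$$

*The risk.* Put $a=\Lambda_K^{1/2}V_K'\hat\theta_{PCR}$ and $b=V_R'\hat\theta_{PCR}=L\hat{\mathbf P}'\mathbf Y$, so that $\|b\|\le\|L\|\|\mathbf Y\|$. The fitted values are $\hat\Pi\mathbf Y=\mathbf X\hat\theta_{PCR}=\mathbf Pa+\mathbf Ub$. Subtracting $\mathbf Y=\mathbf P\vartheta^*+\mathbf e$ and applying $\Pi$ gives

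$$\mathbf P(a-\vartheta^*)=\Pi\mathbf e-\Pi(I-\hat\Pi)\mathbf Y-\Pi\mathbf Ub .$$

Since $\Pi=\mathbf P(\mathbf P'\mathbf P)^{-1}\mathbf P'$, we have $\|\Pi\mathbf e\|\le\|\mathbf P'\mathbf e\|/s$. Together with (7), this yields

$$s\|a-\vartheta^*\|\le\|\mathbf P'\mathbf e\|/s+2\|\mathbf U\|\|L\|\|\mathbf Y\|.$$

By (2), the excess risk is at most $\|a-\vartheta^*\|^2+2\lambda_{K+1}\|b\|^2+2\mathcal A$. Substituting the bounds on $\|a-\vartheta^*\|$ and $\|b\|$ gives (4). ∎

It remains to control $s$, $\|\mathbf U\|$, $\|\mathbf Y\|$ and $\|\mathbf P'\mathbf e\|$, none of which involves an estimator. Define

$$\varphi(x)=\sqrt{x/T}+x^\kappa/T .$$

**Proposition 1 (Sample moments).** *Under A.1–A.4, for each $\eta>0$ and all large $T$, the following hold together with probability at least $1-T^{-\eta}$:*

*(i) $\|\mathbf P'\mathbf P-I\|\le C\varphi(K+\log T)$;*

*(ii) $\|\mathbf U\|^2\le\lambda_{K+1}[1+C\varphi(p+\log T)]$;*

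*(iii) $\|\mathbf Y\|^2\le C$ and $\|\mathbf P'\mathbf e\|^2\le CK\log T/T$.*

*Proof of Theorem 1.* We work on the event of Proposition 1. By (i) and A.4, $s^2\ge1-o(1)\ge1/2$. Since $\varphi(x)\le1+2x^\kappa/T$ for $x\ge1$, part (ii) gives

$$\|\mathbf U\|^2\le C\lambda_{K+1}(1+p^\kappa/T). \tag{8}$$

With (iii), inequality (4) becomes

$$
R(\hat\theta_{PCR})-R(\theta^*)\le2\mathcal A+C\frac{K\log T}T+C\Big(1+\frac{p^\kappa}T\Big)\lambda_{K+1}\|L\|^2. \tag{9}
$$

Lemma 1 also gives $\|L\|\le2\|\mathbf U\|/\lambda_K$. By (8) and A.3, the last term of (9) is therefore at most

$$
C\Big(\frac{\lambda_{K+1}}{\lambda_K}\Big)^2\Big(1+\frac{p^\kappa}T\Big)^2
\le2C\left[\frac1{p^{2\alpha}}+\Big(\frac p{Tp^\alpha}\Big)^2p^{2/r_\alpha}\right].\qquad∎
$$

## 5 The Revised Oracle Inequality

Theorem 1 of BGW (2026) has a different remainder, which is smaller when $p$ is small relative to $T$. It follows from (9) by using (5) more carefully. This section is not needed for (1).

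**Theorem 2.** *Suppose A.1–A.4 hold, $\log p=O(\log T)$ and $p^{\kappa-\alpha}/T\to0$. For each $\eta>0$ there is a constant $C$, which may also depend on the bound on $\log p/\log T$, such that for all large $T$, with probability at least $1-T^{-\eta}$,*

$$
R(\hat\theta_{PCR})\le R(\theta^*)+2\mathcal A+C\left[1+\Big(1+\frac{p^\kappa}T\Big)\frac1{p^{2\alpha-1}}\right]\frac{K\log T}T. \tag{10}
$$

*Proof.* Work on the event of Proposition 1 with $\eta+1$ in place of $\eta$. If $K=p$, the last term of (9) vanishes, so assume $K<p$. By (5) and (6),

$$L\hat\Lambda_K=\mathbf U'\Pi\hat{\mathbf P}+\mathbf U'(I-\Pi)\mathbf UL.$$

Taking norms gives

$$(s^2\lambda_K-\|\mathbf U\|^2)\,\|L\|\le\|\mathbf P'\mathbf U\|/s. \tag{11}$$

Let $h=p^{-\alpha}(p+\log T)^\kappa/T$, which tends to zero. Since $p\ge2$, part (ii) of Proposition 1 gives $\|\mathbf U\|^2/\lambda_K\le2^{-\alpha}+C(\sqrt h+h)$. As $s^2\ge1-o(1)$, we obtain $\|L\|\le C\|\mathbf P'\mathbf U\|/\lambda_K$.

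Now $U_t=\Lambda_R^{1/2}V_R'Z_t$ almost surely, and the at most $Kp$ entries of $P_tZ_t'V_R$ have mean zero. Apply inequality (13) of the appendix to each entry, with $x=\log(Kp)+(\eta+1)\log T$, and sum the squares. Outside an event of probability $20T^{-\eta-1}$,

$$\|\mathbf P'\mathbf U\|^2\le C\lambda_{K+1}Kp\log T/T.$$

Hence $\lambda_{K+1}\|L\|^2\le Cp^{1-2\alpha}K\log T/T$, and (9) gives (10). ∎

Theorem 2 contains Theorem 1 of BGW (2026). Their $\beta$-mixing condition implies A.2 with $r_\alpha=r_\beta$, and their Assumption 4 sets $p=\lfloor C_pT^{r_p}\rfloor$ with $r_p<1/(\kappa-\alpha)$. They evaluate the forecast at time $T+1$, and their Assumption 2(ii) makes that conditional risk equal to $R(\hat\theta_{PCR})$, as one sees by expanding the square.

## 6 Conclusions

Both forms of the sub-Gaussian oracle inequality for PCR follow from one deterministic lemma and one scalar tail bound. The assumptions on tails and dependence enter only through sample second moments, so Lemma 1 applies unchanged under other sampling schemes. We do not treat the lower bound or the heavy-tailed extension in BGW (2026).

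## A Proofs

We use two standard results.

* **Covariance inequality** (Davydov, 1968). If $F$ is determined by the process up to time $t$, and $G$ by the process from time $t+l$ on, then $|\operatorname{Cov}(F,G)|\le12\,\mathsf a(l)^{1/2}\|F\|_{L_4}\|G\|_{L_4}$. We set $\mathsf a(0)=1$ to include $l=0$.
* **Nets** (Vershynin, 2012, Lemmas 5.2 and 5.4). There is a set $\mathcal N$ of at most $9^d$ unit vectors in $\mathbb R^d$ such that $\|D\|\le2\max_{v\in\mathcal N}|v'Dv|$ for every symmetric $d\times d$ matrix $D$.

**Lemma 2.** *Suppose A.2 holds, and let $\xi_t=f(Y_t,X_t)$ satisfy $\mathbb E\xi_t=0$ and $\mathbb Ee^{|\xi_t|}\le2$. Then, for $T\ge3$ and $x\ge\log T$,*

$$\mathbb P\Big(\Big|\frac1T\sum_{t=1}^T\xi_t\Big|>C\varphi(x)\Big)\le20e^{-x}.$$

*Proof.* Set

$$m=\lceil(4x/C_\alpha)^{1/r_\alpha}\rceil,\qquad \tau=\min\{\sqrt{x/T},\,1/(2m)\}.$$

Then $\mathsf a(m)\le e^{-4x}$ and $mx\le Cx^\kappa$. Cut $\{1,\dots,T\}$ into consecutive blocks of length $m$, the last possibly shorter.

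*One block.* Let $W$ be the sum of $\xi_t$ over a block of length $k\le m$. Take times $t_1\le\dots\le t_4$ with successive gaps $g_1,g_2,g_3$. The covariance inequality, applied at the largest gap $g$, gives

$$|\mathbb E(\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4})|\le C\mathsf a(g)^{1/2}+C\mathsf a(g_1)^{1/2}\mathsf a(g_3)^{1/2}.$$

The second term bounds $|\mathbb E(\xi_{t_1}\xi_{t_2})\mathbb E(\xi_{t_3}\xi_{t_4})|$, which arises when the middle gap is largest. Summing over the times,

$$\mathbb EW^4\le Ck\sum_{g\ge0}(g+1)^2\mathsf a(g)^{1/2}+Ck^2\Big(\sum_{g\ge0}\mathsf a(g)^{1/2}\Big)^2\le Ck^2.$$

Let $B=\tau W$. Since $2\tau\le1/k$, Jensen's inequality gives $\mathbb Ee^{2|B|}\le2$, and in particular $\mathbb EB^2\le1$. From $e^z\le1+z+z^2e^{|z|}$ and the Cauchy–Schwarz inequality,

$$\mathbb Ee^{B}\le1+(2\,\mathbb EB^4)^{1/2}\le e^{C\tau^2k}. \tag{12}$$

*Independent copies.* Let $S$ be the sum of the variables $B$ over the odd-numbered blocks. Replace these variables, from last to first, by copies independent of the data and of each other, and call the result $S^*$. We claim that, for any real $y$, each replacement changes $\mathbb E(S-y)_+$ by at most $4e^{-2x}$.

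Condition on the copies already inserted. The current sum minus $y$ is then $A+B$, where $B$ is the variable being replaced and $A$ depends only on data at least $m$ periods earlier. We have $(A+B)_+=\int_{\mathbb R}1\{A>-w\}1\{B>w\}\,dw$. The change in expectation is therefore at most

$$
\int_{\mathbb R}\big|\operatorname{Cov}(1\{A>-w\},1\{B>w\})\big|\,dw
\le\int_{\mathbb R}\min\{\mathsf a(m),w^{-2}\}\,dw=4\,\mathsf a(m)^{1/2}\le4e^{-2x}.
$$

Here the covariance is bounded by $\mathsf a(m)$ by definition, and also by $\min\{\mathbb P(B>w),\mathbb P(B\le w)\}\le\mathbb EB^2/w^2$. This proves the claim.

*The tail.* There are at most $T\le e^x$ replacements. Using $1\{z>1\}\le z_+\le e^z$ and (12),

$$\mathbb P(S>y+1)\le\mathbb E(S^*-y)_++4e^{-x}\le e^{C\tau^2T-y}+4e^{-x}.$$

Take $y=C\tau^2T+x$. Outside an event of probability $5e^{-x}$,

$$S/\tau\le C\tau T+2x/\tau\le C(\sqrt{xT}+mx)\le CT\varphi(x).$$

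The same holds for the even-numbered blocks and for $-\xi_t$. A union bound over the four cases completes the proof. ∎

*Proof of Proposition 1.* Almost surely, $P_t=V_K'Z_t$ and $U_t=\Lambda_R^{1/2}V_R'Z_t$. Let each of $F_t,G_t$ be one of $Y_t$, $e_t$ or $v'Z_t$ with $\|v\|=1$. By A.1 and $\|\vartheta^*\|^2\le\mathbb EY_t^2$, these variables are uniformly sub-Gaussian. Since $2|F_tG_t|\le F_t^2+G_t^2$, Lemma 2 applies to $(F_tG_t-\mathbb EF_tG_t)/C$. For $x\ge\log T$ it gives

$$
\mathbb P\Big(\Big|\frac1T\sum_{t=1}^TF_tG_t-\mathbb E(F_tG_t)\Big|>C\varphi(x)\Big)\le20e^{-x}. \tag{13}
$$

For (i) and (ii), let $V$ be $V_K$ or $V_R$, with $d$ columns. Apply (13) to $F_t=G_t=v'V'Z_t$ for each $v\in\mathcal N$, with $x=d\log9+(\eta+1)\log T$. Outside an event of probability $20T^{-\eta-1}$,

$$\Big\|\frac1T\sum_{t=1}^TV'Z_tZ_t'V-\mathbb E(V'Z_tZ_t'V)\Big\|\le C\varphi(d+\log T).$$

For $V=V_K$ the expectation is $I$, which gives (i). For $V=V_R$ it has norm at most one, and $\|\Lambda_R\|=\lambda_{K+1}$ gives (ii).

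For (iii), apply (13) with $x=(\eta+2)\log T$ to $Y_t^2$ and to the $K$ mean-zero coordinates of $P_te_t$. For large $T$ we have $K+1\le T$ and $\varphi(x)\le C\sqrt{\log T/T}$. Summing the squared coordinates, we obtain (iii) outside an event of probability $20T^{-\eta-1}$.

The total failure probability is at most $60T^{-\eta-1}$, which is at most $T^{-\eta}$ for $T\ge60$. ∎

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica*, 71:135–171.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica*, 70:191–221.

Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *Journal of Econometrics*, 235. arXiv:2109.03773.

Bing, X., Bunea, F., Strimas-Mackey, S., and Wegkamp, M. (2021). Prediction in latent factor regression: Adaptive PCR and beyond. arXiv:2007.10050.

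Brownlees, C., Guðmundsson, G. S., and Wang, Y. (undated). Performance of empirical risk minimization for principal component regression. Presentation slides.

Brownlees, C., Guðmundsson, G. S., and Wang, Y. (2026). Performance of empirical risk minimization for principal component regression. arXiv:2409.03606, version of July 14, 2026.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, 13:691–696.

Fan, J., Liao, Y., and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society, Series B*, 75:603–680.

Hucker, L. and Wahl, M. (2023). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

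Kim, J., Fu, H., Bartlett, P., Lee, J. D., and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Lecué, G. and Mendelson, S. (2016). Performance of empirical risk minimization in linear aggregation. *Bernoulli*, 22:1520–1534.

Merlevède, F., Peligrad, M., and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probability Theory and Related Fields*, 151:435–474.

Rio, E. (1993). Covariance inequalities for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 29:587–597.

Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *Journal of Theoretical Probability*, 13:343–356.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, pages 210–268. Cambridge University Press.

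Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT*, 12:99–111.
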